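\documentclass[12pt, a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern, amsmath, amssymb, amsthm, bm, enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem*{Assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A short proof of the minimax optimality of the jittering kernel density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
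\noindent {\bfseries\sffamily Abstract} \\
The jittering kernel density estimator treats mixed data by adding noise to the discrete variables. Its minimax optimality was derived by Nagler from deep results for continuous data. We give a short, self-contained proof. The uniform upper bound takes one application of Jensen's inequality and one union bound, and all lower bounds come from one application of the Cauchy--Schwarz inequality. The proof also gives the exact rate in the case that Nagler left open, and the same lemmas yield asymptotic normality and uniform consistency. The uniform rates need two hypotheses that the original proof uses without stating them. We make them explicit and show that neither can be dropped.
\end{abstract}

\section{Introduction}

Data sets often contain both discrete and continuous variables, whereas most smoothing methods are built for the latter. Jittering removes the mismatch by adding continuous noise to each discrete observation. For suitable noise, the density at the points of interest does not change \citep{NaglerA}.

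\citet{NaglerB} studied the kernel density estimator computed from jittered data. His main result, stated as his Theorems 3 and 4, is that it attains the minimax rates over H\"older classes. The proof imports its two hard steps. The lower bounds are taken from \citet{IK}. The uniform upper bounds are taken from \citet{EM}, who combine Talagrand's inequality, an entropy bound for Rademacher processes, and a blocking argument. Their result is an almost sure bound for a fixed density, so a bound on the maximum risk requires a further step.

The purpose of this article is to prove the minimax theorem from first principles. Besides a Taylor expansion of the bias, there are three ingredients:
\begin{enumerate}[1.]
\item A linear penalty, inserted before symmetrizing, cancels the variance of the symmetrized sum. A single union bound then controls the estimator on the whole space (Lemma~\ref{lem:sup}). No chaining, concentration theorem, or truncation is involved.
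\item For purely discrete data, the supremum of the squared errors is at most their sum. This removes a factor $\ln\ln n$ from the original risk bound (Theorem~\ref{thm:upper}).
\item The second moment of one averaged likelihood ratio gives the lower bounds in all cases at once (Theorem~\ref{thm:lower}).
\end{enumerate}
Asymptotic normality and consistency (Theorems~\ref{thm:distribution} and~\ref{thm:consistency}) take only a few more lines, so we include them. The four theorems are numbered as in \citet{NaglerB}.

The printed statements need some repairs, which we point out as they arise. In the minimax theorem we add two hypotheses, both only for the uniform distance in the presence of continuous variables. One is a covering condition on the kernel, implied by the condition under which \citet{EM} applies. The other excludes suprema over very small sets, such as a single point. The theorem is false if either is omitted (Proposition~\ref{prop:counter} and Remark~\ref{rem:S}).

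Our tools have a history. Symmetrization followed by a covering argument goes back to \citet{VC} and \citet[Chapter II]{Pollard}. Lemma~\ref{lem:sup} belongs to the family of relative deviation inequalities \citep[e.g.,][]{BL99}, and its penalty is borrowed from the offset processes of learning theory \citep{LRS, ZH}. The lower bound applies the argument of \citet{BrownLow}, in the mixture form of \citet{CaiLow}, to the usual bump alternatives \citep[Chapter 2]{Tsybakov}. The second moment computation is that of \citet{IS}.

The closest elementary treatment we know is by \citet{Portier}, who bounds the uniform deviation of univariate estimators with nonnegative, piecewise monotone kernels. He normalizes by a square root, which calls for a separate convexity lemma and an auxiliary shift. He then symmetrizes twice and counts subgraphs. This gives explicit constants and uniformity in the bandwidth, neither of which is needed here. With a linear penalty, convexity is immediate and one symmetrization suffices, in any dimension and for signed kernels. The other elementary route, Bernstein's inequality on a grid, is normally run for Lipschitz kernels on a bounded set or under a tail condition \citep[e.g.,][]{Hansen}. None of these restrictions is present in the theorem at hand.

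Section~\ref{sec:estimator} defines the estimator and computes its moments. Section~\ref{sec:asymptotic} treats its distribution and consistency, and Section~\ref{sec:kernel} examines the covering condition. The minimax theorem is in Section~\ref{sec:minimax}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{appendix} contains the proofs.

\section{The estimator} \label{sec:estimator}

Let $p, q \ge 0$ with $p + q \ge 1$. We observe \emph{iid} vectors $(\bm Z_i, \bm X_i) \in \Z^p \times \R^q$, $i = 1, \dots, n$, with density $f$ relative to counting measure times Lebesgue measure. The noise vectors $\bm E_i \in \R^p$ are independent of the data, and all their components are \emph{iid} with density $\eta$.

A function $K$ on $\R$ acts on vectors by $K(\bm w) = \prod_j K(w_j)$. For bandwidths $h = h_n$ and $b = b_n$, put $v = h^p b^q$. The \emph{jittering kernel density estimator} is
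\begin{align*}
\wt f(\bm z, \bm x) = \frac{1}{nv} \sum_{i=1}^n K\biggl(\frac{\bm Z_i + \bm E_i - \bm z}{h}\biggr) K\biggl(\frac{\bm X_i - \bm x}{b}\biggr).
\end{align*}
Empty products equal one, and integration over $\R^0$ is evaluation. Write $\sigma_k = \int t^k K(t)\,dt$ and $\kappa = \int K^2(t)\,dt$.

\begin{Assumptions} \leavevmode
\begin{enumerate}
\item[K1:] $K$ is continuous on $[-1,1]$, vanishes elsewhere, and has integral one.
\item[K2:] For some integer $\ell \ge 2$, $\sigma_1 = \dots = \sigma_{\ell-1} = 0$ and $\sigma_\ell > 0$.
\end{enumerate}
\end{Assumptions}

\begin{Remark}
\citet{NaglerB} prints K2 with integrals over $[0,1]$ and asks for $K \ge 0$, which no kernel satisfies. We integrate over $[-1,1]$, as his proofs do. We also allow negative values, which are unavoidable when $\ell > 2$.
\end{Remark}

\begin{Definition}
Let $0 < \gamma_1 \le 1/2 \le \gamma_2 < 1$. A probability density $\eta$ belongs to $\mathcal{E}_{\gamma_1,\gamma_2}$ if it equals one on $[-\gamma_1, \gamma_1]$ and zero outside $(-\gamma_2, \gamma_2)$. We set $\gamma = \min\{\gamma_1, 1 - \gamma_2\}$.
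\end{Definition}

The letter $C$ stands for a finite constant that may change from line to line. It depends only on $K$, the dimensions, and the constants in the hypotheses. The noise enters our analysis only through the following lemma.

\begin{Lemma} \label{lem:moments}
Let $\eta \in \mathcal{E}_{\gamma_1,\gamma_2}$, $h \le \gamma$, and $(\bm z, \bm x) \in \Z^p \times \R^q$.
\begin{enumerate}[(a)]
\item If $G$ is bounded, measurable, and zero outside $[-1,1]$, then
\begin{align*}
&\E\biggl\{ G\biggl(\frac{\bm Z_1 + \bm E_1 - \bm z}{h}\biggr) G\biggl(\frac{\bm X_1 - \bm x}{b}\biggr) \biggr\} \\
&\qquad = v \biggl\{\int G(t)\,dt\biggr\}^p \int_{\R^q} G(\bm u) f(\bm z, \bm x + b\bm u)\,d\bm u.
\end{align*}
\item Let K1 and K2 hold, $0 \le r \le \ell - 1$, and $0 < \alpha \le 1$. If the $r$th order derivatives of $f(\bm z, \cdot)$ are $\alpha$-H\"older with constant $\lambda$ on $\bm x + [-b,b]^q$, then
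\begin{align*}
\bigl|\E \wt f(\bm z, \bm x) - f(\bm z, \bm x)\bigr| \le C b^{r + \alpha}.
\end{align*}
\end{enumerate}
\end{Lemma}

Taking $G = K^2$ in (a) gives the exact variance,
\begin{align} \label{eq:var}
\var\bigl\{\wt f(\bm z, \bm x)\bigr\} = \frac{\kappa^p}{nv} \int_{\R^q} K^2(\bm u) f(\bm z, \bm x + b\bm u)\,d\bm u - \frac{\{\E \wt f(\bm z, \bm x)\}^2}{n}.
\end{align}

\section{Asymptotic analysis} \label{sec:asymptotic}

\subsection{Asymptotic distribution}

We begin with the behavior at a fixed point, under the conditions of \citet{NaglerB}.

\begin{Assumptions} \leavevmode
\begin{enumerate}
\item[A1:] Each $f(\bm z, \cdot)$ has continuous derivatives up to order $\ell + 1$.
\item[A2:] The kernel satisfies K1 and K2.
\item[A3:] $\eta \in \mathcal{E}_{\gamma_1,\gamma_2}$.
\item[A4:] $b_n \to 0$ and $n h_n^p b_n^q \to \infty$.
\item[A5:] $h_n \le \gamma$ for all large $n$.
\end{enumerate}
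\end{Assumptions}

\begin{Theorem} \label{thm:distribution}
Assume A1--A5 and evaluate all functions at a fixed $(\bm z, \bm x) \in \Z^p \times \R^q$. Then
\begin{align*}
\E \wt f &= f + \frac{b_n^\ell \sigma_\ell}{\ell!} \sum_{j=1}^q \frac{\partial^\ell f}{\partial x_j^\ell} + o(b_n^\ell), \\
\var \wt f &= \frac{\kappa^{p+q} f}{n h_n^p b_n^q} - \frac{f^2}{n} + o\biggl(\frac{1}{n h_n^p b_n^q}\biggr).
\end{align*}
If $f(\bm z, \bm x) > 0$, then $(\wt f - \E \wt f) / (\var \wt f)^{1/2} \stackrel{d}{\to} \mathcal{N}(0,1)$, except possibly in the degenerate case where $q = 0$, $f(\bm z) = 1$, and $\kappa = \limsup h_n = 1/2$.
\end{Theorem}

\begin{Remark}
The original statement omits the square root and the two exclusions. In both excluded cases the variance can be exactly zero. Its extra condition $n h_n^p b_n^{q + 2\ell} = O(1)$ is not needed.
\end{Remark}

\subsection{Consistency}

Uniform bounds over a set $\cS \subseteq \Z^p \times \R^q$ require less of the density and slightly more of the kernel.

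\begin{Assumptions} \leavevmode
\begin{enumerate}
\item[A1$'$:] There is $\delta > 0$ such that, for $(\bm z, \bm x) \in \cS$, the derivatives of $f(\bm z, \cdot)$ of order $\ell - 1$ are Lipschitz on $\bm x + [-\delta, \delta]^q$, with a common constant.
\item[K3:] There is $A < \infty$ such that, for all $n \ge 2$ and $u_1, \dots, u_n \in \R$, some set $N \subset \R$ with $|N| \le n^A$ satisfies
\begin{align*}
\sup_{t \in \R}\, \min_{t' \in N}\, \max_{i \le n} |K(u_i - t) - K(u_i - t')| \le 1/n.
\end{align*}
\end{enumerate}
\end{Assumptions}

Section~\ref{sec:kernel} shows that K3 holds for every kernel that has bounded variation or is H\"older continuous on $[-1,1]$. The next lemma replaces the theorem of \citet{EM}.

\begin{Lemma} \label{lem:sup}
Assume K1, K3, A3, $h \le \gamma$, $n \ge 2$, and $nv \ge c \ln n$ for a constant $c > 0$. Suppose that $f(\bm z, \cdot) \le \lambda$ on $\bm x + [-b,b]^q$ for all $(\bm z, \bm x) \in \cS$. Then, for all $u \ge 1$,
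\begin{align*}
\Pr\biggl\{ \sup_{\cS} \bigl|\wt f - \E \wt f\bigr| > C u \Bigl(\frac{\ln n}{nv}\Bigr)^{1/2} \biggr\} \le n^{-u}.
\end{align*}
\end{Lemma}

\begin{Theorem} \label{thm:consistency}
Assume A1$'$ and A2--A5. At every point of $\cS$,
\begin{align} \label{eq:weak}
\wt f - f = O_p\bigl\{b_n^\ell + (n h_n^p b_n^q)^{-1/2}\bigr\}.
\end{align}
If, in addition, K3 holds and $\ln n = O(n h_n^p b_n^q)$, then
\begin{align} \label{eq:strong}
\sup_{\cS} \bigl|\wt f - f\bigr| = O_{a.s.}\biggl\{ b_n^\ell + \biggl( \frac{\max\{\ln\ln n, \ln h_n^{-1}, \ln b_n^{-1}\}}{n h_n^p b_n^q} \biggr)^{1/2} \biggr\}.
\end{align}
\end{Theorem}

\begin{Remark}
The neighborhoods in A1$'$ and the two conditions for \eqref{eq:strong} are not printed in \citet{NaglerB}. His proof uses them, through a Taylor expansion and the hypotheses of \citet{EM}. In a remark, he also reads \eqref{eq:strong} for $q = 0$ with all terms in $b_n$ deleted. That is a law of the iterated logarithm, which we neither prove nor need.
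\end{Remark}

\section{A closer look at the covering condition} \label{sec:kernel}

Condition K3 is easy to verify. Suppose there are $s \ge 1$ and $V < \infty$ such that $\sum_j |K(w_{j+1}) - K(w_j)|^s \le V$ for every monotone sequence $(w_j)$. This covers bounded variation ($s = 1$) and H\"older continuity on $[-1,1]$ with exponent $1/s$. Let $t_1 < \dots < t_m$ be such that the vectors $(K(u_i - t_j))_{i \le n}$ are pairwise more than $1/n$ apart in the maximum norm. Then
\begin{align*}
(m - 1) n^{-s} \le \sum_{i=1}^n \sum_{j=1}^{m-1} |K(u_i - t_{j+1}) - K(u_i - t_j)|^s \le nV.
\end{align*}
A maximal family of this kind has at most $1 + V n^{s+1}$ members and can serve as $N$.

K3 also follows from condition (K.iii) of \citet{EM}. That condition gives, for every probability measure $Q$, a cover of the translates of the product kernel by $C \epsilon^{-\nu}$ balls of radius $\epsilon$ in $L_2(Q)$. Take $Q$ uniform on $n$ points of a coordinate axis, fix the other factors of the kernel at a nonzero value, and let $\epsilon$ be a small multiple of $n^{-3/2}$. Thus we cover every kernel to which the original proof applies.

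Continuity alone gives no uniform rate at all.

\begin{Proposition} \label{prop:counter}
Let $p = 0$, $q = 1$, and let $f$ be a density that is constant and positive on $\cS = [-1,1]$. For any positive sequences $b_n \to 0$ and $r_n \to 0$, there is a nonnegative kernel satisfying K1 and K2 with $\ell = 2$ such that
\begin{align*}
\limsup_{n \to \infty}\, r_n^{-1}\, \E \sup_{\cS} \bigl|\wt f - f\bigr| = \infty.
\end{align*}
\end{Proposition}

The proposition only explains why a kernel condition appears. It is not used to prove the theorems.

\section{Minimax rate optimality} \label{sec:minimax}

We measure the error by
\begin{align*}
d_{(\bm z, \bm x)}(\wh f, f) = \bigl|\wh f(\bm z, \bm x) - f(\bm z, \bm x)\bigr| \qquad \text{or} \qquad d_{\infty, \cS}(\wh f, f) = \sup_{\cS} \bigl|\wh f - f\bigr|.
\end{align*}
For a multi-index $\bm a \in \N_0^q$, let $D^{\bm a}$ be the corresponding partial derivative in $\bm x$, and let $|\bm a|$ be its order.

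\begin{Definition}
Let $\lambda > 0$ and $\beta = r + \alpha$ with $r \in \N_0$ and $0 < \alpha \le 1$. The class $\cH(\beta, \lambda)$ consists of the densities $f$ on $\Z^p \times \R^q$ such that, for all $|\bm a| \le r$, $\bm z$, and $\bm x \ne \bm x'$,
\begin{align*}
\frac{|D^{\bm a} f(\bm z, \bm x) - D^{\bm a} f(\bm z, \bm x')|}{\|\bm x - \bm x'\|_2^\alpha} + f(\bm z, \bm x) \le \lambda.
\end{align*}
For $q = 0$, the condition is $f \le \lambda$.
\end{Definition}

The maximum risk and the minimax risk are
\begin{align*}
\cR_n(\wh f, d) = \sup_{f \in \cH(\beta, \lambda)} \E_f\bigl\{d^2(\wh f, f)\bigr\}, \qquad \cR_n^*(d) = \inf_{\wh f} \cR_n(\wh f, d),
\end{align*}
where $\wh f$ in the infimum ranges over measurable functions of the data. We write $a_n \asymp a_n'$ if the ratio is eventually bounded away from zero and infinity. A rate $r_n$ is \emph{minimax-optimal} if $\cR_n^*(d) \asymp r_n^2$.

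\begin{Theorem} \label{thm:upper}
Assume A2 with $\ell \ge r + 1$, A3, and $0 < h_0 < h_n \le \gamma$ for all large $n$. Then
\begin{align*}
\limsup_{n \to \infty}\, r_n^{-2}\, \cR_n(\wt f, d) \le C
\end{align*}
in the following cases, where the point $(\bm z, \bm x)$ and the set $\cS$ are arbitrary:
\begin{enumerate}[(i)]
\item $d = d_{(\bm z, \bm x)}$, $r_n = n^{-\beta/(2\beta + q)}$, and $b_n \asymp r_n^{1/\beta}$;
\item $d = d_{\infty, \cS}$, $q \ge 1$, $r_n = (n/\ln n)^{-\beta/(2\beta + q)}$, $b_n \asymp r_n^{1/\beta}$, and K3 holds;
\item $d = d_{\infty, \cS}$, $q = 0$, and $r_n = n^{-1/2}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The bandwidths are those chosen in the original proof. For $p = 0$ and $q = 1$, every class $\cH(\beta, \lambda)$ contains a density as in Proposition~\ref{prop:counter}, namely $f_0$ of Section~\ref{app:lower}. Hence (ii) is false without K3.
\end{Remark}

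The matching lower bound in case (ii) needs a set that is not too small.

\begin{Assumptions} \leavevmode
\begin{enumerate}
\item[A6:] There are $\epsilon > 0$ and a bounded subset of $\cS$ that contains, for every small $b > 0$, at least $b^{-\epsilon}$ points whose mutual distances in the maximum norm are at least $2b$.
\end{enumerate}
\end{Assumptions}

\begin{Theorem} \label{thm:lower}
The following rates are minimax-optimal over $\cH(\beta, \lambda)$:
\begin{enumerate}[(i)]
\item $r_n = n^{-\beta/(2\beta + q)}$ for $d = d_{(\bm z, \bm x)}$;
\item $r_n = (n/\ln n)^{-\beta/(2\beta + q)}$ for $d = d_{\infty, \cS}$, if $q \ge 1$ and A6 holds;
\item $r_n = n^{-1/2}$ for $d = d_{\infty, \cS}$, if $q = 0$ and $\cS$ is nonempty.
\end{enumerate}
\end{Theorem}

\begin{Remark} \label{rem:S}
A6 holds as soon as $\cS$ contains a line segment. \citet{NaglerB} states (ii) for every $\cS$, but for a single point this contradicts (i).
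\end{Remark}

\begin{Remark}
Our case (iii) merges the original cases (iii) and (iv), which treat finite and infinite $\cS$. For the latter, \citet{NaglerB} places the rate between $n^{-1/2}$ and $(n/\ln\ln n)^{-1/2}$ and leaves its value open. The lower end is correct, and $\wt f$ attains it. For the sample frequencies, the rate $n^{-1/2}$ on an infinite alphabet is classical \citep[see][]{KP}.
\end{Remark}

\section{Conclusion} \label{sec:conclusion}

The minimax theory of the jittering kernel density estimator rests on an exact moment formula, a penalized symmetrization, and the second moment of a likelihood ratio. Only the first of these involves the noise. With $p = 0$, the argument is a complete proof of the pointwise and uniform minimax rates of the ordinary kernel density estimator on $\R^q$.

\appendix

\section{Proofs} \label{appendix}

If a supremum over $\cS$ is not measurable, expectations and probabilities are outer ones. This causes no difficulty: the lower bounds use finitely many points of $\cS$, and the upper bounds use majorants that are measurable in the completed probability space.

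\subsection{Proof of Lemma \ref{lem:moments}}

(a) Almost surely, all components of $\bm E_1$ lie in $(-\gamma_2, \gamma_2)$. If $\bm Z_1 \ne \bm z$, some component of $\bm Z_1 + \bm E_1 - \bm z$ therefore exceeds $1 - \gamma_2 \ge h$ in absolute value. As noted by \citet[Section 3.2]{NaglerB}, the random variable in question thus equals
\begin{align*}
G(\bm E_1 / h) \cdot \mathbf{1}(\bm Z_1 = \bm z)\, G\{(\bm X_1 - \bm x)/b\}.
\end{align*}
The first factor is independent of the rest. Its mean is $(h \int G)^p$, because $\eta = 1$ on $[-h, h]$. The rest has mean $b^q \int G(\bm u) f(\bm z, \bm x + b\bm u)\,d\bm u$.

(b) By (a), the bias is
\begin{align} \label{eq:bias}
\int_{[-1,1]^q} K(\bm u) \bigl\{ f(\bm z, \bm x + b\bm u) - f(\bm z, \bm x) \bigr\}\,d\bm u.
\end{align}
By Taylor's theorem, the term in braces is within $C b^{r + \alpha}$ of a polynomial in $\bm u$ of degree at most $r$ with no constant term. Each of its monomials has an exponent in $\{1, \dots, \ell - 1\}$, so it integrates to zero against $K$. \qed

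\subsection{Proof of Theorem \ref{thm:distribution}}

Expand \eqref{eq:bias} to order $\ell$. By K2, only the monomials $u_j^\ell$ contribute, which gives the mean. The variance follows from \eqref{eq:var}, the continuity of $f(\bm z, \cdot)$, and the fact that $v \le 1$ eventually.

The variable $nv \wt f$ is a sum of independent terms bounded by $\|K\|_\infty^{p+q}$. Lindeberg's condition therefore holds if its variance,
\begin{align*}
nv \bigl\{ f\, (\kappa^{p+q} - v f) + o(1) \bigr\},
\end{align*}
tends to infinity. Since $nv \to \infty$ and $f > 0$, it suffices that $\limsup v f < \kappa^{p+q}$. For $q \ge 1$, this follows from $v \to 0$. For $q = 0$, we have $f \le 1$, $\limsup h_n \le 1/2$, and, by the Cauchy--Schwarz inequality, $\kappa \ge 1/2$. Outside the degenerate case, one of these three inequalities is strict. \qed

\subsection{Proof of Lemma \ref{lem:sup}}

Put $\bm U_i = ((\bm Z_i + \bm E_i)/h, \bm X_i/b)$. Let $\cG$ consist of the positive and negative parts of the functions $K(\cdot - \bm t)/\|K\|_\infty^{p+q}$, $\bm t \in \R^{p+q}$. Its members take values in $[0,1]$. Write $T_g = \sum_{i} g(\bm U_i)$, and let $T_g'$ be the same sum for an independent copy $\bm U_1', \dots, \bm U_n'$. With $\theta = \{c \ln n/(nv)\}^{1/2} \le 1$, define
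\begin{align*}
\Phi(s, s') = \exp\bigl\{ \theta |s - s'| - \theta^2 (s + s')/2 \bigr\}.
\end{align*}
We claim that
\begin{align} \label{eq:key}
\E \sup_{g \in \cG} \Phi(T_g, \E T_g) \le \E \sup_{g \in \cG} \Phi(T_g, T_g') \le n^C.
\end{align}

The first inequality is Jensen's, since $\Phi$ is the exponential of a convex function. For the second, swap each pair $\bm U_i, \bm U_i'$ independently with probability $1/2$. This preserves the joint law, so it suffices to bound the average over the swaps with the $2n$ points held fixed.

The swaps leave $T_g + T_g'$ unchanged. They attach independent random signs to the terms $\delta_i = g(\bm U_i) - g(\bm U_i')$ of $T_g - T_g'$. For a single $g$, the average of $\Phi$ is thus at most
\begin{align*}
2 e^{-\theta^2 (T_g + T_g')/2} \prod_{i=1}^n \cosh(\theta \delta_i) \le 2,
\end{align*}
because $\cosh x \le e^{x^2/2}$ and $\delta_i^2 \le g(\bm U_i) + g(\bm U_i')$.

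Now apply K3 to each coordinate of the $2n$ points. This yields at most $2(2n)^{A(p+q)}$ members of $\cG$ such that every $g \in \cG$ is within $C/n$ of one of them at all $2n$ points. Passing from $g$ to that member changes $\Phi$ by a bounded factor, whatever the swaps. Bounding the maximum over these members by their sum proves \eqref{eq:key}.

Since $s + s' \le |s - s'| + 2s'$ and $\theta \le 1$, we have $\ln \Phi(s, s') \ge \theta |s - s'|/2 - \theta^2 s'$. So \eqref{eq:key} and Markov's inequality show that, with probability at least $1 - n^{-u}$,
\begin{align} \label{eq:dev}
\theta\, |T_g - \E T_g| / 2 \le (C + u) \ln n + \theta^2\, \E T_g \qquad \text{for all } g \in \cG.
\end{align}
For $(\bm z, \bm x) \in \cS$, let $g_+$ and $g_-$ be the two members of $\cG$ with $\bm t = (\bm z/h, \bm x/b)$. Then $nv \wt f(\bm z, \bm x) = \|K\|_\infty^{p+q} (T_{g_+} - T_{g_-})$. Lemma~\ref{lem:moments}(a) with $G = |K|$ gives $\E T_{g_\pm} \le Cnv$, so for $g = g_\pm$ the right side of \eqref{eq:dev} is at most $Cu \ln n$. Dividing by $\theta nv$ completes the proof. \qed

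\subsection{Proof of Theorem \ref{thm:consistency}}

On each cube in A1$'$, the function $f(\bm z, \cdot)$ has integral at most one and is within $C$ of a polynomial of degree at most $\ell - 1$. All norms on such polynomials are equivalent, so $f$ is uniformly bounded on these cubes. For large $n$, the variance on $\cS$ is thus at most $C/(nv)$ by \eqref{eq:var}, and the bias is at most $Cb^\ell$ by Lemma~\ref{lem:moments}(b). Chebyshev's inequality gives \eqref{eq:weak}.

Lemma~\ref{lem:sup} with $u = 2$ and the Borel--Cantelli lemma give
\begin{align*}
\sup_{\cS} \bigl|\wt f - f\bigr| = O_{a.s.}\bigl[ b^\ell + \{\ln n/(nv)\}^{1/2} \bigr].
\end{align*}
This implies \eqref{eq:strong}. Indeed, put $k = 2(2\ell + p + q)$. If $\min\{h, b\} \le n^{-1/k}$, then $\ln n \le k \max\{\ln h^{-1}, \ln b^{-1}\}$. Otherwise $nv b^{2\ell} \ge n^{1/2} \ge \ln n$, and the second term is at most $b^\ell$. \qed

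\subsection{Proof of Theorem \ref{thm:upper}}

Let $f \in \cH(\beta, \lambda)$ and let $n$ be large. Then $v \asymp b^q$, and the bias is at most $Cb^\beta$ everywhere by Lemma~\ref{lem:moments}(b).
\begin{enumerate}[(i)]
\item By \eqref{eq:var}, the risk is at most $C\{b^{2\beta} + 1/(nb^q)\} \le C r_n^2$.
\item Here $nv \ge \ln n$. Integrating the tail bound of Lemma~\ref{lem:sup} gives
\begin{align*}
\E \sup_{\cS} \bigl|\wt f - \E \wt f\bigr|^2 \le \frac{C \ln n}{nv} \biggl(1 + \int_1^\infty 2u\, 2^{-u}\,du\biggr).
\end{align*}
So the risk is at most $C\{b^{2\beta} + \ln n/(nb^q)\} \le C r_n^2$.
\item By Lemma~\ref{lem:moments}(a), $\wt f$ is unbiased. Hence, by \eqref{eq:var},
\begin{align*}
\E \sup_{\cS} \bigl|\wt f - f\bigr|^2 \le \sum_{\bm z \in \Z^p} \var\bigl\{\wt f(\bm z)\bigr\} \le \frac{\kappa^p}{n h^p} \sum_{\bm z \in \Z^p} f(\bm z) \le \frac{\kappa^p}{n h_0^p}.
\end{align*}
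\end{enumerate}
None of the constants depends on $f$. \qed

\subsection{Proof of Theorem \ref{thm:lower}} \label{app:lower}

\emph{Upper bounds.} The moments $\sigma_0, \dots, \sigma_\ell$ of a polynomial on $[-1,1]$ can be prescribed freely, so kernels satisfying K1--K3 exist for every $\ell$. Apply Theorem~\ref{thm:upper} with uniform noise. Averaging $\wt f$ over the noise gives a function of the data alone, whose risk is no larger by Jensen's inequality.

\medskip\noindent
\emph{Alternatives.} Let $L = \ln n$ in case (ii) and $L = 1$ otherwise. Put $b = (L/n)^{1/(2\beta + q)} \le 1$, so that $r_n = b^\beta$ in all three cases. In case (ii), let $\bm y_1, \dots, \bm y_M$ be the $M \ge b^{-\epsilon}$ points given by A6. Otherwise let $M = 1$, and let $\bm y_1$ be $(\bm z, \bm x)$ or a fixed point of $\cS$. All these points lie in a cube $[-m, m]^{p+q}$, where $m \in \N$ does not depend on $n$.

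Fix a smooth $\psi\colon \R^{p+q} \to [0,1]$ that equals one on $[-1/2, 1/2]^{p+q}$ and zero outside $(-1,1)^{p+q}$. With $\bm w = (2m + 2, \dots, 2m + 2)$, define on $\Z^p \times \R^q$
\begin{gather*}
f_0(\bm y) = \tau \psi(\bm y/s), \qquad f_j = f_0 + c\, b^\beta \phi_j, \\
\phi_j(\bm y) = \psi\Bigl(\frac{\bm y - \bm y_j}{b}\Bigr) - \psi\Bigl(\frac{\bm y - \bm y_j - \bm w}{b}\Bigr),
\end{gather*}
where $\tau$ makes $f_0$ a density. Since $\tau \to 0$ as $s \to \infty$, we can fix $s \ge 6m + 6$ such that $f_0 \in \cH(\beta, \lambda/2)$. The $2M$ bumps are nonzero on disjoint sets, on which $f_0 = \tau$. Integrating over $\Z^p \times \R^q$, we have
\begin{align*}
\int \phi_j = 0, \qquad \int \phi_j^2 \le 2(2b)^q, \qquad \phi_j(\bm y_j) = 1.
\end{align*}
For $|\bm a| \le r$, the increment of $b^\beta D^{\bm a} \phi_j$ between $(\bm z, \bm x)$ and $(\bm z, \bm x')$ is at most
\begin{align*}
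C b^\alpha \min\{1, \|\bm x - \bm x'\|_2/b\} \le C \|\bm x - \bm x'\|_2^\alpha.
\end{align*}
Thus all $f_j$ belong to $\cH(\beta, \lambda)$ if the constant $c \in (0, \tau)$ is small enough.

\medskip\noindent
\emph{Lower bounds.} Write $\E_j$ for the expectation under $f_j$. Let $\Lambda_j$ be the likelihood ratio of the sample under $f_j$ against $f_0$. Then
\begin{align*}
\E_0(\Lambda_j \Lambda_k) = \biggl(1 + \frac{c^2 b^{2\beta}}{\tau} \int \phi_j \phi_k \biggr)^n.
\end{align*}
This equals one for $j \ne k$ and is at most $\exp(2^{q+1} c^2 L/\tau)$ for $j = k$. For small $c$ and large $n$, the last bound is at most $3M$, because either $L = 1$, or $L = \ln n$ and $M$ exceeds a fixed positive power of $n$. Hence $\Lambda = M^{-1} \sum_{j=1}^M \Lambda_j$ satisfies $\E_0 \Lambda^2 \le 4$.

Let $\wh f$ be any estimator, with maximum risk $R$. For $j = 1, \dots, M$,
\begin{align*}
c\, r_n \le d(f_j, f_0) \le d(\wh f, f_j) + d(\wh f, f_0).
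\end{align*}
Apply $\E_j$, average over $j$, and use the Cauchy--Schwarz inequality:
\begin{align*}
c\, r_n \le R^{1/2} + \E_0\bigl\{\Lambda\, d(\wh f, f_0)\bigr\} \le 3R^{1/2}.
\end{align*}
Therefore $\cR_n^*(d) \ge c^2 r_n^2/9$ for all large $n$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Let $f = \tau$ on $[-1,1]$, and discard the finitely many $n$ with $b_n > 1$. Consider the Banach space of even continuous functions $G$ on $[-1,1]$ with the supremum norm, and extend each $G$ by zero. On this space,
\begin{align*}
\rho_n(G) = \E \sup_{|x| \le 1} \biggl| \frac{1}{nb} \sum_{i=1}^n G\Bigl(\frac{X_i - x}{b}\Bigr) - \tau \int G \biggr|
\end{align*}
is a continuous seminorm. We show that its norm is at least $\tau$ by testing it, for fixed $n$, on $G_m(u) = \cos(mu^2)$. Note that $\int G_m \to 0$ as $m \to \infty$.

Almost surely, the numbers $U_i = X_i/b$ differ from $\pm 1$ and are linearly independent over the rationals. By Kronecker's theorem, the line $\{(tU_1, \dots, tU_n) : t \in \R\}$ is then dense in the torus $(\R/2\pi\Z)^n$. By compactness, a bounded piece $|t| \le T$ already comes within $1/2$ of every point of the torus. For each $m$, we can thus pick $|t| \le T$ such that all $mU_i^2 - tU_i$ lie within $1/2$ of $2\pi\Z$. At $x = bt/(2m)$,
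\begin{align*}
m \Bigl(\frac{X_i - x}{b}\Bigr)^2 = mU_i^2 - tU_i + \frac{t^2}{4m}.
\end{align*}
For large $m$, each $i$ with $|U_i| < 1$ therefore contributes at least $\cos 1 > 1/2$ to the sum, and all other $i$ contribute zero. Since $\Pr(|U_i| < 1) = 2\tau b$, Fatou's lemma gives $\liminf_m \rho_n(G_m) \ge \tau$.

The seminorms $\rho_n/r_n$ thus have unbounded norms. By the uniform boundedness principle, some $G$ satisfies $\limsup_n \rho_n(G)/r_n = \infty$. Write $G$ as a difference of two positive, even, continuous functions on $[-1,1]$. One of them has the same property, and dividing it by its integral gives the kernel. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett and Lugosi(1999)]{BL99}
Bartlett, P. and Lugosi, G. (1999). An inequality for uniform deviations of sample averages from their means. \emph{Statistics \& Probability Letters}, 44:55--62.

\bibitem[Brown and Low(1996)]{BrownLow}
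Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{The Annals of Statistics}, 24:2524--2535.

\bibitem[Cai and Low(2011)]{CaiLow}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{The Annals of Statistics}, 39:1012--1041.

\bibitem[Einmahl and Mason(2005)]{EM}
Einmahl, U. and Mason, D.~M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{The Annals of Statistics}, 33:1380--1403.

\bibitem[Hansen(2008)]{Hansen}
Hansen, B.~E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory}, 24:726--748.

\bibitem[Ibragimov and Khas'minskii(1983)]{IK}
Ibragimov, I.~A. and Khas'minskii, R.~Z. (1983). Estimation of distribution density. \emph{Journal of Soviet Mathematics}, 21:40--57.

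\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kontorovich and Painsky(2024)]{KP}
Kontorovich, A. and Painsky, A. (2024). Distribution estimation under the infinity norm. arXiv:2402.08422.

\bibitem[Liang et~al.(2015)]{LRS}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Nagler(2017a)]{NaglerA}
Nagler, T. (2017a). A generic approach to nonparametric function estimation with mixed data. arXiv:1704.07457.

\bibitem[Nagler(2017b)]{NaglerB}
Nagler, T. (2017b). Asymptotic analysis of the jittering kernel density estimator. arXiv:1705.05431.

\bibitem[Pollard(1984)]{Pollard}
Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer.

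\bibitem[Portier(2026)]{Portier}
Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280.

\bibitem[Zhivotovskiy and Hanneke(2018)]{ZH}
Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science}, 742:27--49.

\end{thebibliography}

\end{document}
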